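# On the Worst Case Accuracy of Distance Metrics in High Dimensional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance metric is often judged by the fraction of the nearest neighbors of a record which share its class. Aggarwal, Hinneburg and Keim found that $L_k$ norms with large $k$ can score below a random choice of records in this test. We ask how low the score can be over all data sets, and show that the answer changes abruptly at $k=2$. Suppose that there are two classes and that the nearest fraction $\alpha$ of the database is retrieved. For $k>2$, the worst score is exponentially small in the dimension $d$. For every $0<k\le2$ it is only polynomially small, and the exponent is $(\log(1/\alpha))^{1+o(1)}$ as $\alpha\to0$. The proof gives two geometric results for $0<k\le2$ which appear to be new even for the Euclidean metric. Every dense bipartite graph needs polynomially many dimensions to be represented by a distance threshold, and a point set in which a fixed fraction of all pairs attain the minimum distance has size polynomial in $d$.

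## 1 Introduction

The choice of a distance metric is a basic decision in high dimensional similarity search. Aggarwal, Hinneburg and Keim [1] compared the $L_k$ metrics, including fractional ones with $k<1$, in two ways. Their theory concerns the contrast between the nearest and farthest neighbor, which has since been analyzed in detail [3], [14]. Their experiments on real data use the *class variable accuracy*, which counts how many of the $l$ nearest neighbors of each record have the class of that record. On two of their five data sets, $L_\infty$ was less accurate than picking records at random. This never happened for $k\le2$.

This raises a question: *how much worse than random can an $L_k$ metric be, and does the answer depend on $k$?* Similarity based rules are known to fall below chance on suitable Euclidean data [5], [11]. We have not found any study of the worst case as a function of the dimension and the norm.

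The closest earlier work concerns placing the vertices of a graph in $\mathbb R^d$ so that edges are shorter than non-edges. In the Euclidean metric, the complete bipartite graph $K_{n,n}$ needs $\Omega(n)$ dimensions [12]. There are also strong bounds for random graphs and for certain dense regular graphs with small second eigenvalue (see [4]). David, Karthik and Laekhanukit [6] showed that $\Theta(\log n)$ dimensions are necessary and sufficient for $K_{n,n}$ when $k>2$. For $1\le k<2$ they obtained only a logarithmic lower bound. Karthik and Manurangsi [9] then represented bipartite graphs with $n^{2-\epsilon}$ edges in polylogarithmic dimension, by a construction which works for every finite $k$. Our question requires a lower bound for *every* dense bipartite graph, and here we know of no earlier bound beyond the logarithmic one given by volume.

In this paper we prove a polynomial bound. Let $a_k(d,\alpha)$ be the worst accuracy on two-class data when at least a fraction $\alpha$ of the database is retrieved, and let $\lambda=\log(8/\alpha)$. For all sufficiently large $d$ we obtain

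$$d^{-C\lambda\log^2\lambda}\ \le\ a_k(d,\alpha)\ \le\ d^{-c\lambda/\log\lambda}\qquad(0<k\le2),$$

whereas $a_k(d,\alpha)=e^{-\Theta(d)}$ for fixed $\alpha$ and $k>2$. The left inequality is our main result. It makes no assumption on the distribution of the data or on the gaps between distances. The upper bounds come from the constructions of [6] and [9].

Section 2 fixes the notation and treats $k>2$. Section 3 proves the lower bound for $k\le2$, section 4 shows that it is nearly attained, and section 5 concludes. One lemma is proved in the Appendix.

## 2 Behavior of the Accuracy for Large Norm Parameters

Our notation is collected in Table 1. Logarithms are natural unless a base is shown.

**Table 1.** Notation

| Notation | Definition |
|---|---|
| $d,\ N,\ m$ | Dimension ($d\ge2$), number of records, number of classes; the records are distinct points of $\mathbb R^d$ |
| $D(x,y)$ | $\sum_{i=1}^d\lvert x^i-y^i\rvert^k$, the $k$th power of the $L_k$ distance |
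| $\Gamma(x)$ | The $l$ records nearest to $x$, including $x$, with ties broken arbitrarily |
| $A$ | Accuracy: the fraction of the $Nl$ pairs $(x,y)$, $y\in\Gamma(x)$, whose classes match |
| $a_k(d,\alpha)$ | Infimum of $A$ over two-class data sets and $l\ge\alpha N$, where $0<\alpha\le1/2$ |
| $E_{\mu\nu},\ P_{\mu\nu}$ | Expectation and probability for independent $x\sim\mu$, $y\sim\nu$ |
| $\lVert\mu\rVert_\infty$ | Largest point mass of the distribution $\mu$ |
| $C,c$ and $C_k,c_k$ | Positive constants, absolute or depending only on $k$, which may change from line to line |

Random retrieval has accuracy at least $1/m$. Counting the target as its own neighbor changes $A$ by at most $1/l$.

**Theorem 1. David et al. (Adapted for the class variable accuracy)** *If $2<k\le\infty$, then $\frac{\alpha}{2}\,7^{-d}\le a_k(d,\alpha)\le e^{-c_kd}$.*

*Proof.* Let $d'=\lfloor d/2\rfloor$ and $\theta=2^{1-k}<1/2$. Greedy selection and Hoeffding's inequality give a set $U\subseteq\{-1,1\}^{d'}$ of size at least $e^{2(1/2-\theta)^2d'}$ whose members differ pairwise in more than $\theta d'$ places. Take the classes $\{(u,0):u\in U\}$ and $\{(0,u):u\in U\}$ in $\mathbb R^{2d'}$. Between the classes $D=2d'$, and within a class $D>2^k\theta d'=2d'$. For $k=\infty$ the two distances are $1$ and $2$. With $l=|U|+1$ we get $A=1/l$.

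For the lower bound we may assume $l\ge2$. Let $\Gamma(x_0)$ have the smallest radius $r$ among all the neighborhoods. A ball of radius $r$ is covered by $7^d$ balls of radius $r/3$. Hence $\Gamma(x_0)$ splits into at most $2\cdot7^d$ single-class groups of diameter less than $r$. Every ordered pair within a group is a match, so there are at least $l^2/(2\cdot7^d)$ matches. ∎

## 3 Fractional, Manhattan and Euclidean Metrics

From now on $0<k\le2$. By Schoenberg's theorem [15], every finite subset of $\mathbb R^d$ then has a map $\phi$ into a Euclidean space with

$$D(x,y)=|\phi(x)-\phi(y)|^2.\tag{1}$$

The dimension of this space is not bounded in terms of $d$ when $k<2$.

Neighborhoods have varying radii, so we work with weights. A *weighted set* is a finite family of points $x\in\mathbb R^d$ with numbers $\rho(x)\in[1,16]$. Put

$$M(x,y)=D(x,y)-\rho(x)-\rho(y).$$

Two distinct members form a *close pair* if $M(x,y)\le0$. A subfamily is *separated* if $M(x,y)\ge0$ for all its distinct members. The *slack* of a distribution $\mu$ is $\Delta(\mu)=E_{\mu\mu}M$.

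We first show that a large separated set must have some slack. This is the only step in which the dimension enters. It is a variant of the $O(d\log d)$ bounds for equilateral sets due to Alon and Pudlák [2] and to Konyagin (see [7]). We begin with a single coordinate.

**Lemma 1.** *Let $v_1\le\dots\le v_n$ be real, with $n\ge2$. For vectors $\gamma$ with $\sum\gamma_a=0$ put $\mathcal E(\gamma)=-\sum_{a,b}\gamma_a\gamma_b|v_a-v_b|^k$. Then $\mathcal E(\gamma)\ge0$. If $\mathcal E(\gamma)\le\Lambda|\gamma|^2$ for all such $\gamma$, then $\sum_{a,b}|v_a-v_b|^k\le C_k\Lambda n\log n$.*

*Proof.* For $k=2$ we have $\mathcal E(\gamma)=2(\sum\gamma_av_a)^2$. For $k<2$, the identity $|v|^k=c_k\int(1-\cos\omega v)|\omega|^{-1-k}d\omega$ gives

$$\mathcal E(\gamma)=c_k\int|\hat\gamma(\omega)|^2|\omega|^{-1-k}d\omega,\qquad\hat\gamma(\omega)=\sum_a\gamma_ae^{i\omega v_a}.$$

Both expressions are nonnegative.

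For $j\le n/2$ let $s_j=v_{n+1-j}-v_j$. Let $\gamma$ be $-1$ on the first $j$ indices, $1$ on the last $j$, and $0$ elsewhere. We claim that $\mathcal E(\gamma)\ge c_kj^2s_j^k$. This is clear if $k=2$ or $s_j=0$. Otherwise consider $F(v)=\sum_{a:v_a>v}\gamma_a$. It has compact support, equals $j$ on an interval of length $s_j$, and has a Fourier transform of modulus $|\hat\gamma(\omega)|/|\omega|$. Integrating $F$ over that interval, and using the Plancherel theorem and the Cauchy–Schwarz inequality, we obtain

$$js_j\le\frac1{2\pi}\int\frac{|\hat\gamma(\omega)|}{|\omega|}\min\Big(s_j,\frac2{|\omega|}\Big)d\omega\le C_k\,\mathcal E(\gamma)^{1/2}s_j^{1-k/2}.$$

This proves the claim.

Since $|\gamma|^2=2j$, it follows that $s_j^k\le C_k\Lambda/j$. Both $v_j$ and $v_{n+1-j}$ lie within $s_j$ of a median $v_*$. Hence $\sum_a|v_a-v_*|^k\le C_k\Lambda\log n$. Finally, $|v_a-v_b|^k\le2|v_a-v_*|^k+2|v_b-v_*|^k$. ∎

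**Lemma 2.** *There is an integer $n_0$ with $32\le n_0\le C_kd\log d$ such that every distribution $\mu$ on a separated set with $\|\mu\|_\infty\le n_0^{-2}$ has $\Delta(\mu)\ge1/n_0$.*

*Proof.* We first show that every separated set of $n_0$ points satisfies $\sum_{x\ne y}M(x,y)\ge4n_0$. Otherwise it has a subset $T$ of $n\ge n_0/2$ points whose off-diagonal row sums are at most $8$. The matrix $M$ restricted to $T$ has absolute row sums at most $40$, and so has operator norm at most $40$. For $\gamma$ supported on $T$ with zero sum, the weights cancel and

$$-\sum\gamma_x\gamma_yD(x,y)=-\sum\gamma_x\gamma_yM(x,y)\le40|\gamma|^2.$$

Each coordinate contributes a nonnegative amount to the left side. Thus Lemma 1 applies to each coordinate with $\Lambda=40$. Since $D\ge2$ on distinct points of $T$, we get $2n(n-1)\le C_kd\,n\log n$. This is false when $n_0$ is a sufficiently large multiple of $d\log d$.

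Now draw $n_0$ independent points from $\mu$. They are distinct with probability at least $1/2$, so the positive part of $M$ satisfies $E_{\mu\mu}M_+\ge2/n_0$. Negative values occur only on the diagonal, which contributes at least $-32/n_0^2\ge-1/n_0$. ∎

The next two lemmas do not involve $d$. Consider a finite family of Euclidean vectors $\xi_x$ with $|\xi_x|^2\le B$, where $B\ge1$, and write $h(x,y)=\langle\xi_x,\xi_y\rangle$. Let $t\ge2$ be a power of two. We call a distribution $\nu$ *diffuse* if

$$h(x,y)\le1\ \text{ for all distinct }x,y\text{ in its support},\qquad\|\nu\|_\infty\le(2B)^{-t-1}.$$

**Lemma 3.** *If $\mu$ and $\nu$ are diffuse, then $E_{\nu\nu}|h|^j\le4^{j/(t+1)}$ for $1\le j\le t+1$, and $E_{\mu\nu}h^t\le4$.*

*Proof.* We use the tensor identity which underlies the bounds of Sidelnikov [16] and Welch [17]:

$$E_{\mu\nu}h^j=\langle E_\mu\xi^{\otimes j},E_\nu\xi^{\otimes j}\rangle.\tag{2}$$

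It gives $E_{\nu\nu}h^{t+1}\ge0$. As $t+1$ is odd,

$$E_{\nu\nu}|h|^{t+1}\le2E_{\nu\nu}(h_+)^{t+1}\le2(1+\|\nu\|_\infty B^{t+1})\le4.$$

Jensen's inequality gives the first assertion. The second follows by applying the Cauchy–Schwarz inequality to (2). ∎

The main tool says that if the value $1$ is reached reasonably often, then there is a large cluster on which it is nearly the *average* value.

**Lemma 4.** *For every $\epsilon>0$ there is $C(\epsilon)$ with the following property. Let $\lambda\ge3$ and $t\ge C(\epsilon)\lambda\log^2\lambda$. Let $\mu,\nu$ be diffuse, with $\|\nu\|_\infty\le2^{-t}(2B)^{-t-1}$ and $P_{\mu\nu}[h\ge1]\ge e^{-\lambda}$. Then some distribution $\nu^*\le2^t\nu$ satisfies $E_{\nu^*\nu^*}h\ge1-\epsilon$.*

The proof is in the Appendix. To use the lemma, we take a well spread distribution of least slack and find one of still smaller slack among its close partners.

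**Theorem 2.** *Let a weighted set of at most $n$ points be partitioned into $m$ separated classes. Suppose that it has at least $\beta n^2$ unordered close pairs, where $\beta>0$. Then, with $\lambda=\log(12m/\beta)$,*

$$n\le(C_kd)^{C\lambda\log^2\lambda}.$$

*Proof.* Since $\beta\le1/2$, we have $\lambda\ge3$. Let $t$ be the least power of two which is at least $4\lambda$ and is allowed in Lemma 4 with $\epsilon=2^{-20}$. Put $B=2^{17}n_0$ and $\kappa=\frac12(2B)^{-t-1}$. It suffices to derive a contradiction from

$$e^{-\lambda}n\ge2^t/\kappa.\tag{3}$$

*Step 1: least slack.* Repeatedly delete points with fewer than $\beta n$ close partners. This removes fewer than $\beta n^2$ close pairs. A nonempty set remains in which every point has at least $\beta n$ close partners, and we work inside it.

By (3), some class has at least $1/\kappa$ points. Among the distributions supported on a single class with $\|\mu\|_\infty\le\kappa$, choose $\mu$ of least slack $\Delta$. Lemma 2 gives $\Delta\ge1/n_0$.

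*Step 2: change of coordinates.* With $\phi$ from (1), define

$$z_x=\phi(x)-E_\mu\phi,\qquad b(x)=|z_x|^2-\rho(x),\qquad g(x)=1+b(x)/\Delta.$$

Then $M(x,y)=b(x)+b(y)-2\langle z_x,z_y\rangle$, and therefore $E_\mu g=3/2$. Call $x$ *low* if $g(x)<1/2$, *high* if $g(x)>2^{10}$, and *middle* otherwise.

Low points have $|z_x|^2\le16$. Distinct low points of one class have $\langle z_x,z_y\rangle<-\Delta/2$. If a class has $s$ low points, expanding the squared length of their sum gives $0\le16s-s(s-1)\Delta/2$. Thus $s\le33n_0$.

Since $g\ge-16n_0$, it follows that $E_\mu g_+\le3/2+16n_0\cdot33n_0\kappa\le2$. Hence $\mu[g>8]\le1/4$. Also $\mu[g<1/2]\le33n_0\kappa\le1/4$. Let $\mu'$ be $\mu$ conditioned on $1/2\le g\le8$, so that $\|\mu'\|_\infty\le2\kappa$.

For points which are not low, we use the stereographic coordinates

$$\xi_x=(\zeta_x,\sigma_x),\qquad\zeta_x=\frac{2z_x}{g(x)\sqrt\Delta},\qquad\sigma_x=1-\frac2{g(x)}.$$

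Expanding the inner product gives

$$h(x,y)=\langle\xi_x,\xi_y\rangle=1-\frac{2M(x,y)}{\Delta\,g(x)g(y)}.\tag{4}$$

So $h\le1$ for distinct points of one class, and $h\ge1$ for close pairs. Moreover $h(x,x)\le1+256n_0\le2^9n_0$. In particular, $\mu'$ is diffuse.

*Step 3: locating the close partners.* Split each class into its low, middle and high points. One of these $3m$ parts, say $Y$, contains on average at least $\beta n/(3m)\ge e^{-\lambda}n$ close partners of a point drawn from $\mu'$. Let $\nu$ be uniform on $Y$. By (3),

$$\|\nu\|_\infty\le2^{-t}\kappa,\qquad P_{\mu'\nu}[x,y\text{ are close}]\ge e^{-\lambda}.\tag{5}$$

The part $Y$ is too large to be low.

Suppose that $Y$ is high. It is then disjoint from the support of $\mu'$. On that support $-3\le\sigma_x\le3/4$, while on $Y$ we have $1-2^{-9}<\sigma_y<1$. Consequently:

- $\langle\zeta_x,\zeta_{x'}\rangle\le4$ for distinct $x,x'$ in the support of $\mu'$;
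- $\langle\zeta_y,\zeta_{y'}\rangle\le2^{-8}$ for distinct $y,y'\in Y$;
- $\langle\zeta_x,\zeta_y\rangle\ge1/4$ for close pairs between the two sets.

Consider the vectors $\zeta_x/2$ and $16\zeta_y$. Their squared lengths are at most $B$, both distributions are diffuse for them, and close pairs between the two sets have inner product at least $2$. Lemma 3 and (5) give $e^{-\lambda}2^t\le4$, contrary to $t\ge4\lambda$. So $Y$ consists of middle points.

*Step 4: smaller slack.* By (4) and (5), Lemma 4 applies to $\mu'$ and $\nu$. It gives a distribution $\nu^*$ on $Y$ with $\|\nu^*\|_\infty\le\kappa$ and $E_{\nu^*\nu^*}(1-h)\le2^{-20}$. On $Y\times Y$, the function $1-h$ is negative only on the diagonal. Therefore

$$E_{\nu^*\nu^*}(1-h)_+\le2^{-20}+\kappa B<2^{-19}.$$

Using (4) and $g\le2^{10}$, we obtain

$$\Delta(\nu^*)\le\frac\Delta2\cdot2^{20}\,E_{\nu^*\nu^*}(1-h)_+<\Delta.$$

This contradicts the choice of $\mu$. ∎

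Equal weights and a rescaling give the two geometric results stated in the abstract.

**Corollary 1.** *Let a graph have $n$ vertices, at least $\beta n^2$ edges, and chromatic number at most $m$. Suppose that its vertices are placed in $\mathbb R^d$ so that edges have $L_k$ length at most $1$ and non-edges have length at least $1$. Then $d\ge c_kn^{c/(\lambda\log^2\lambda)}$, where $\lambda=\log(12m/\beta)$.*

**Corollary 2.** *If at least $\beta n^2$ pairs among $n$ distinct points of $\mathbb R^d$ attain the minimum $L_k$ distance, then $n\le(C_kd)^{C\lambda\log^2\lambda}$, where $\lambda=\log(12/\beta)$.*

Corollary 2 is the case $m=1$. It applies in particular to binary codes of length $d$. Both corollaries fail for every $k>2$, by the data set of Theorem 1. We now return to the accuracy.

**Theorem 3.** *Let $0<k\le2$. Every data set in $\mathbb R^d$ with $m\ge2$ classes and $l\ge\alpha N$ satisfies*

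$$A\ge(C_kd)^{-C\lambda\log^2\lambda},\qquad\lambda=\log(4m/\alpha).$$

*Proof.* We may assume $l\ge2$. Let $r(x)=\max_{y\in\Gamma(x)}\sqrt{D(x,y)}$. By (1), $\sqrt D$ is a metric, so $r(y)\le2r(x)$ whenever $y\in\Gamma(x)$. Put $\rho=r^2/2$ and rescale the data so that $\min\rho=1$. Let $V$ be the weighted set of records with $\rho\le16$.

List the records in increasing order of $\rho$. The first $l$ have $\rho\le4$, since this holds throughout the neighborhood of the first record. If $x$ is the $i$th record and $i\le l$, then at least $l-i$ members $y$ of $\Gamma(x)$ come later in the list. Each of them lies in $V$ and satisfies $D(x,y)\le2\rho(x)\le\rho(x)+\rho(y)$. So $V$ has at least $\binom l2$ close pairs. This is a fraction at least $\alpha^2/2$ of all pairs of records.

Call a pair of distinct records in $V$ *bad* if their classes match and $M<0$. Then $D(x,y)<\max(r(x)^2,r(y)^2)$, so one of the two lies in the neighborhood of the other. There are thus at most $ANl$ bad pairs, which is a fraction at most $4A$ of all pairs.

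Let $n=\lfloor\alpha/\sqrt{8A}\rfloor$, so that

$$A>\frac{\alpha^2}{8(n+1)^2}.\tag{6}$$

We may assume $n\ge2$, and $A\ge1/N$ gives $n\le N$. Sample $n$ records without replacement. A bad pair occurs with probability at most $2An^2\le\alpha^2/4$. The fraction of sampled pairs which are close pairs of $V$ has mean at least $\alpha^2/2$. Hence some sample has no bad pair and at least $\frac{\alpha^2}4\binom n2\ge\alpha^2n^2/16$ close pairs of $V$.

Apply Theorem 2 to the part of this sample in $V$, with $\beta=\alpha^2/16$. Since $\log(12m/\beta)\le3\lambda$, substitution in (6) proves the result. ∎

## 4 Worst Case Data Sets

The exponent in Theorem 3 must grow as the neighborhoods shrink. This follows from the Reed–Solomon construction of [9].

**Theorem 4. Karthik and Manurangsi (Adapted for the class variable accuracy)** *Let $0<k<\infty$, $\lambda=\log(8/\alpha)$ and $d\ge(2\lambda)^4$. Then $a_k(d,\alpha)\le d^{-c\lambda/\log\lambda}$.*

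*Proof.* Let $s$ be the largest integer with $2s^s\le1/\alpha$, so that $c\lambda/\log\lambda\le s\le\lambda$. Choose a prime $q\in[\sqrt d/2,\sqrt d]$. Then $q/s\ge d^{1/4}$.

The first class consists of the polynomials over $\mathbb F_q$ of degree less than $s$. The second consists of the monic polynomials of degree $s$. Represent each polynomial by the indicator vector of its graph, in $\{0,1\}^{q^2}$. Two polynomials which agree at $j$ places then have $D=2(q-j)$.

Distinct members of one class agree in at most $s-1$ places. Members of different classes agree in at most $s$ places, and for each record exactly $\binom qs$ others attain this number. Take $l=1+\binom qs\ge(q/s)^s$. Since $N=2q^s$, we have $l\ge\alpha N$, and $A=1/l\le d^{-s/4}$. ∎

In this data set and in that of Theorem 1, the members of $\Gamma(x)$ are strictly nearer to $x$ than all other records. We may therefore replace each record by $R$ sufficiently close points of its class, and $l$ by $Rl$, without changing $A$. The same accuracies thus occur in arbitrarily large databases, where it is immaterial whether the target is counted.

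**Corollary 3.** *Let $0<k\le2$, $\lambda=\log(8/\alpha)$ and $d\ge\max(C_k,(2\lambda)^4)$. Then*

$$\frac{c\lambda}{\log\lambda}\ \le\ \frac{\log(1/a_k(d,\alpha))}{\log d}\ \le\ C\lambda\log^2\lambda.$$

## 5 Conclusions and Summary

Every $L_k$ metric can be far less accurate than random retrieval, but the extent of the failure depends sharply on $k$. When a fixed fraction of the database is retrieved, the worst accuracy is polynomially small in $d$ for $k\le2$ and exponentially small for $k>2$. The contrast studied in [1] improves steadily as $k$ decreases. The worst case accuracy instead has a threshold, and the fractional, Manhattan and Euclidean metrics all lie on the same side of it.

These are worst case statements, and they do not predict the accuracy on a particular data set. We have determined the exponent up to a factor of order $(\log\log(8/\alpha))^3$. Its exact order remains open.

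## Appendix

We prove Lemma 4 by turning a large moment of high order into a large moment of lower order, at the cost of reweighting the distribution. The extraction of the new distribution follows the sifting idea of Kelley, Lovett and Meka [10]. A related phenomenon for adjacency matrices appears in [8]: a graph whose least eigenvalue is small in absolute value is close to a union of cliques.

Put $w=(1+h)/2$. This is the inner product of the vectors $\eta_x=(1,\xi_x)/\sqrt2$, so (2) also holds for $w$. Every diffuse $\nu$ satisfies

$$E_{\nu\nu}|w|^j\le4\quad(1\le j\le t),\qquad E_{\nu\nu}\big[|w|^t\mathbf 1_{|w|>1}\big]\le5\cdot2^{-t}.\tag{7}$$

The first bound follows from Lemma 3 and convexity. For the second, $|w|>1$ off the diagonal forces $h<-3$, and hence $|w|\le|h|/2$. The diagonal contributes at most $\|\nu\|_\infty B^t\le2^{-t}$.

**Lemma 5.** *Let $K,s$ be positive integers with $K$ even and $t/2\le K^2s\le t$. Put $p=Ks$ and $q=32s$, and let $128/t\le\delta\le2^{-15}$. If $\mu,\nu$ are diffuse and $E_{\mu\nu}w^p\ge e^{-\delta p}$, then some distribution $\nu'\le te^{3\delta t}\nu$ satisfies $E_{\nu'\nu'}w^q\ge e^{-4\delta q}$.*

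*Proof.* *Symmetrization.* Let $u=Kp$, and define

$$\Phi=E_\mu\eta^{\otimes u},\qquad\Psi=(E_\nu\eta^{\otimes p})^{\otimes K}.$$

By Jensen's inequality,

$$\langle\Phi,\Psi\rangle=E_{x\sim\mu}\big(E_{y\sim\nu}w(x,y)^p\big)^K\ge e^{-\delta u}.$$

Averaging over all permutations $\pi$ of the $u$ tensor factors is an orthogonal projection $\Pi$. We have $\Pi\Phi=\Phi$, and $|\Phi|^2\le4$ by (7). Hence

$$E_\pi\langle\Psi,\pi\Psi\rangle=|\Pi\Psi|^2\ge\tfrac14e^{-2\delta u}.$$

Let $I_1,\dots,I_K$ be the consecutive blocks of $p$ factors, and form the table $n_{ab}=|\pi(I_a)\cap I_b|$. For independent points $y_1,\dots,y_K,y_1',\dots,y_K'$ drawn from $\nu$,

$$\langle\Psi,\pi\Psi\rangle=E\prod_{a,b}w(y_a,y_b')^{n_{ab}}.$$

Let $Z(\pi)\in[0,1]$ be the same expectation with $w$ replaced by $\bar w=\min(|w|,1)$. The exponents sum to $u\le t$. So if some $|w(y_a,y_b')|$ exceeds $1$, the product is at most the $t$th power of the largest one. By (7),

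$$\tfrac14e^{-2\delta u}\le E_\pi Z(\pi)+5K^22^{-t}.\tag{8}$$

*Choosing a table.* Each $n_{ab}$ is hypergeometric with mean $s$, and $En_{ab}^2\le s^2+s\le2s^2$. Put $F(\pi)=\sum_{a,b}(n_{ab}-16s)_+$. Since $(n-16s)_+\le n^2/(64s)$, we have $EF\le u/32$.

A transposition changes $F$ by at most $2$. The martingale inequality for permutations [13] therefore gives $P[F>EF+v]\le e^{-v^2/(8u)}$ for $v>0$. In particular, $P[F>u/16]\le e^{-u/2^{13}}$.

Some $\pi$ has both $F(\pi)\le u/16$ and $Z(\pi)\ge e^{-3\delta u}$. Otherwise, as the hypotheses force $t\ge2^{22}$, the right side of (8) would be at most

$$e^{-3\delta u}+e^{-u/2^{13}}+5t2^{-t}\le3e^{-3\delta u}.$$

This is impossible because $\delta u\ge64$.

Fix such a $\pi$. The entries larger than $q=32s$ sum to at most $2F(\pi)\le u/8$. List the remaining nonzero entries as $n_1,\dots,n_R$, so that $\sum n_i\ge7u/8$.

*Sifting.* Let $Z_i$ be the expectation of the product of the factors $\bar w(y_a,y_b')^{n_{ab}}$ over the first $i$ listed cells. Then $Z_0=1$, the sequence is nonincreasing, and

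$$Z_R\ge Z(\pi)\ge e^{-3\delta u}\ge\exp\Big(-\tfrac72\delta\sum n_i\Big).$$

Hence some $i$ has $Z_i\ge e^{-7\delta n_i/2}Z_{i-1}$.

Let $(a,b)$ be the $i$th cell. Condition on all the points other than $y_a$ and $y_b'$, and denote them by $\omega$. No earlier cell involves both $y_a$ and $y_b'$. The product of the earlier factors therefore has the form $f_1(y_a)f_2(y_b')$, where $f_1,f_2$ depend on $\omega$ and take values in $[0,1]$.

Put $\theta_\omega=(E_\nu f_1)(E_\nu f_2)$. When $\theta_\omega>0$, let $\nu_1,\nu_2$ be the distributions proportional to $f_1\nu,f_2\nu$, and put $Q_\omega=E_{\nu_1\nu_2}\bar w^{n_i}$. Otherwise put $Q_\omega=0$. Then $Z_{i-1}=E\theta_\omega$ and $Z_i=E[\theta_\omega Q_\omega]$, so

$$E\big[\theta_\omega(Q_\omega-e^{-4\delta n_i})\big]\ge Z_i(1-e^{-\delta n_i/2})\ge\frac\delta4e^{-3\delta u}\ge\frac{e^{-3\delta t}}t.$$

As $Q_\omega\le1$, some $\omega$ has both $Q_\omega\ge e^{-4\delta n_i}$ and $\theta_\omega\ge e^{-3\delta t}/t$. For this $\omega$ we have $\nu_1,\nu_2\le te^{3\delta t}\nu$.

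Since $q$ is even and $n_i\le q$, Jensen's inequality gives $E_{\nu_1\nu_2}w^q\ge e^{-4\delta q}$. By (2) and the Cauchy–Schwarz inequality, one of $\nu_1,\nu_2$ can serve as $\nu'$. ∎

**Proof of Lemma 4.** Define powers of two $q_0<q_1<\cdots$, starting from $q_0=32$. While $q_j<t/128$, put $s_j=q_j/32$, let $K_j$ be the largest power of two with $K_j^2s_j\le t$, and put $q_{j+1}=K_js_j$. Then $K_j^2s_j\ge t/2$ and $K_j\ge4\sqrt{t/q_j}>32$.

The ratios $r_j=t/(64q_j)$ satisfy $r_{j+1}\le\sqrt{r_j}$. The construction stops at the first index $J$ with $r_J\le2$, and so $2^J\le2\log_2t$. Set

$$\delta_j=4^{J-j}\cdot\frac{128\lambda}t,\qquad\text{so that}\qquad\delta_0\le\frac{512\lambda(\log_2t)^2}t.$$

By choosing $C(\epsilon)$ large, we make $t$ as large and $\delta_0$ as small as we wish, uniformly in $\lambda\ge3$.

Since $q_J\ge t/128$ is even, the hypothesis gives $E_{\mu\nu}w^{q_J}\ge e^{-\lambda}\ge e^{-\delta_Jq_J}$. Apply Lemma 5 with parameters $(K_j,s_j,\delta_{j+1})$ for $j=J-1,\dots,0$. The first application uses $\mu$ and $\nu$. Each later one uses two copies of the distribution just obtained. Throughout, the density with respect to $\nu$ is at most

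$$t^J\exp\Big(3t\sum_{j=1}^J\delta_j\Big)\le t^Je^{\delta_0t}\le2^t.$$

The assumption on $\|\nu\|_\infty$ thus makes every intermediate distribution diffuse, as Lemma 5 requires.

We end with a distribution $\nu^*\le2^t\nu$ for which $E_{\nu^*\nu^*}w^{32}\ge e^{-32\delta_0}$. By (7),

$$E_{\nu^*\nu^*}w^2\ge E_{\nu^*\nu^*}\big[w^{32}\mathbf 1_{|w|\le1}\big]\ge1-32\delta_0-5\cdot2^{-t}.$$

Finally, $2h=4w^2-1-h^2$, and Lemma 3 gives $E_{\nu^*\nu^*}h^2\le4^{2/(t+1)}$. Therefore

$$E_{\nu^*\nu^*}h\ge1-64\delta_0-10\cdot2^{-t}-\tfrac12\big(4^{2/(t+1)}-1\big).$$

This is at least $1-\epsilon$ when $C(\epsilon)$ is large enough. ∎
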